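\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\Y{\mathbb{Y}}

\begin{document}

\title{Model-free generalized fiducial inference by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction (CP) and generalized fiducial (GF) inference describe uncertainty about a future observation in different ways. The main theorem of Williams (2023) links them: the model-free GF contour is the conformal p-value function, and so its level sets are valid prediction sets. This note derives both conclusions from one observation, that a candidate value lies in the $k$-th GF prediction set exactly when its score is at most the $k$-th smallest score. Averaging over $k$ gives the identity, and the classical averaging over observations gives validity. The proof uses no continuity, no conditioning, no separate treatment of ties, and no cited theorem. The concentration theorem of the same paper, for distribution functions in the credal set, is then reduced to one application of Markov's inequality. The resulting bound has an exponent six times as large and holds for every sample size.
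\end{abstract}

\section{Introduction}\label{sec:intro}

A probability attached to a prediction may be a long-run frequency of success, or it may be a degree of belief given the data. CP supplies guarantees of the first kind for exchangeable data \citep{vovk2005}. GF inference supplies statements of the second kind, by transferring the known distribution of an auxiliary variable to the unknown quantity \citep{hannig2016}. When the auxiliary variable is the rank of a nonconformity score, \cite{williams2023} shows that the two approaches give the same prediction sets. That result, the theorem and corollary in Section 3.3 of his paper, is what is meant here by the main theorem.

The original argument has two separate parts. The contour is converted into a p-value by computing a tail probability of the rank, substituting the formula for the rank, and passing to the complementary count. Validity is then taken from the CP validity theorem. The appendix of that paper proves the latter by conditioning on the bag of scores, listing its distinct values with their multiplicities, and counting permutations to find the conditional law of the p-value. In this note the scores are sorted first. One equivalence, (\ref{eq:key}) below, then serves both parts, and no distribution has to be computed. Three strands of earlier work should be credited.

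First, the contour in question was obtained by \cite{cella2022} within the inferential models framework, where it is also identified with the conformal p-value. The identity itself is due to them and, in its fiducial form, to Williams.

Second, short proofs of CP validity are well known. Examples are the quantile argument in Lemma 1 of \cite{tibshirani2019} and the deterministic counting argument of \cite{harrison2012}. The symmetry step (\ref{eq:column}) below is that quantile argument. It is also standard that a CP set can be described by either a p-value or an order statistic; see Section 3.5.1 of \cite{angelopoulos2024} and Section 2.2 of \cite{tibshirani2026}. The contribution here is to use the fiducial auxiliary variable as the index of that order statistic. The fiducial identity then needs no calculation of its own.

Third, when each observation is its own score, the model-free GF distribution is that of nonparametric predictive inference (NPI) \citep{hill1968,augustin2004}. For this case \citet[Section 4.1]{williams2023} proves an exponential concentration inequality over the credal set, and \cite{williams2024} give related bounds for upper risks. The concentration inequality has the longest proof in the body of Williams' paper, and it is also reproved here. The ingredients are the familiar NPI bounds on a distribution function and the exponential moment method \citep{chernoff1952}.

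Section \ref{sec:main} gives the definitions and the proof of the main theorem. Section \ref{sec:credal} treats concentration. Section \ref{sec:conclusion} compares the proofs with the earlier ones and says which steps have not been shortened.

\section{Obtaining CP sets from sorted scores}\label{sec:main}

Throughout, $n\ge 1$ and $m:=n+1$. The data $y_1,\dots,y_n$ lie in a measurable space $\Y$, and the value to be predicted is that of $Y_m$.

\begin{definition}[Type 1 validity; \citealp{cella2022}]\label{def:valid}
Prediction sets $\Gamma_n^\alpha$, computed from $Y_1,\dots,Y_n$, are type 1 valid if $P(Y_m\in\Gamma_n^\alpha)\ge 1-\alpha$ for every $\alpha\in(0,1)$, every $n$, and every joint law $P$ under consideration.
\end{definition}

\subsection{The conformal p-value}

A nonconformity measure is a measurable function $\Psi:\Y^n\times\Y\to\R$ that is symmetric in its first $n$ arguments. Given a candidate $y\in\Y$, put $y_m:=y$ and define the scores and the conformal p-value function by
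\[
t_i:=\Psi\big((y_j)_{j\ne i},\,y_i\big)\quad(1\le i\le m),
\qquad
p_n(y):=\frac1m\sum_{i=1}^m 1\{t_m\le t_i\}.
\]
All $m$ scores may depend on $y$. Write $t_{(1)}\le\dots\le t_{(m)}$ for the same scores in sorted order, with repetitions kept.

\subsection{The model-free GF contour}

The rank of the candidate is $r(y):=1+\#\{i: t_i<t_m\}$. For $v,k\in\{1,\dots,m\}$, the focal sets and the GF prediction sets are
\[
A_n(v):=\{y: r(y)=v\},
\qquad
\Omega_n(k):=\bigcup_{v\le k}A_n(v)=\{y:r(y)\le k\}.
\]
The model-free GF distribution is the law of the random set $A_n(V^\star)$, where the data are fixed and $V^\star$ is uniform on $\{1,\dots,m\}$. The GF contour at $y$ is the probability that $\Omega_n(V^\star)$ contains $y$. Thus the contour and its level sets are
\[
f_n(y):=\frac1m\sum_{k=1}^m 1\{y\in\Omega_n(k)\},
\qquad
\Upsilon_n^\alpha:=\{y:f_n(y)>\alpha\}.
\]
These are the objects of \cite{williams2023}, who works with exchangeable, continuous data and an injective $\Psi$. Only exchangeability is kept here, and it is needed only for the corollary.

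\begin{assumption}\label{ass:exch}
The law of $(Y_1,\dots,Y_m)$ is invariant under permutations of the coordinates.
\end{assumption}

\begin{theorem}[\citealp{williams2023}]\label{thm:main}
For all data $y_1,\dots,y_n$ and every $y\in\Y$, $f_n(y)=p_n(y)$.
\end{theorem}
{\noindent\bf Proof.} For each $k\in\{1,\dots,m\}$,
\begin{equation}\label{eq:key}
y\in\Omega_n(k)\quad\Longleftrightarrow\quad t_m\le t_{(k)},
\end{equation}
because each side says that fewer than $k$ scores lie strictly below $t_m$. Average the two indicators over $k$. The left side gives $f_n(y)$, and the right side gives $p_n(y)$ with its terms reordered.
\hfill$\blacksquare$

\begin{corollary}[\citealp{williams2023}]\label{cor:valid}
Under Assumption \ref{ass:exch}, $P\{Y_m\in\Omega_n(k)\}\ge k/m$ for every $k$, with equality if the scores are almost surely distinct. Moreover, the sets $\Upsilon_n^\alpha$ are type 1 valid.
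\end{corollary}
{\noindent\bf Proof.} Let $T_1,\dots,T_m$ be the scores of $Y_1,\dots,Y_m$. Swapping $Y_j$ and $Y_m$ swaps $T_j$ and $T_m$ and fixes the other scores, so it fixes $T_{(k)}$. The $m$ events $\{T_j\le T_{(k)}\}$ are therefore equally likely. At least $k$ of them always occur, and exactly $k$ occur when the scores are distinct. By (\ref{eq:key}),
\begin{equation}\label{eq:column}
P\{Y_m\in\Omega_n(k)\}=\frac1m\,E\sum_{j=1}^m 1\{T_j\le T_{(k)}\}\ge\frac km,
\end{equation}
with equality in the case stated. Now take $k=\lceil(1-\alpha)m\rceil$. A point $y\in\Omega_n(k)$ lies in all of $\Omega_n(k),\dots,\Omega_n(m)$, so $f_n(y)\ge(m-k+1)/m>\alpha$. Hence $\Upsilon_n^\alpha\supseteq\Omega_n(k)$, and $P(Y_m\in\Upsilon_n^\alpha)\ge k/m\ge1-\alpha$.
\hfill$\blacksquare$

\medskip
The two proofs read one array of zeros and ones in two directions. For example, if $(t_1,t_2,t_3,t_4)=(5,1,3,3)$, then
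\[
\big(1\{t_j\le t_{(k)}\}\big)_{j,k}=
\begin{pmatrix}
0&0&0&1\\
1&1&1&1\\
0&1&1&1\\
0&1&1&1
\end{pmatrix}.
\]
The average of the last row, here $3/4$, is both the GF contour and the conformal p-value. The average of column $k$ is at least $k/m$, and its expectation over the data is the coverage probability of $\Omega_n(k)$.

\section{Concentration over the credal set}\label{sec:credal}

Let $\Y=\R$, and let each observation be its own score, so that $r(x)=1+\#\{i\le n:Y_i<x\}$. The upper probability of a Borel set $B$ is the proportion of focal sets that meet it:
\[
\overline\mu(B):=\frac1m\,\#\{v:A_n(v)\cap B\ne\emptyset\}.
\]
The credal set $\mathcal C_n$ consists of the probability measures $\Delta$ with $\Delta(B)\le\overline\mu(B)$ for all Borel $B$. For independent observations with a common continuous distribution function $F$, \citet[Section 4.1]{williams2023} proves that
\begin{equation}\label{eq:original}
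P\Big(n^\gamma\big|\Delta\{(-\infty,y]\}-F(y)\big|>\epsilon\Big)
\le 4e^{-\epsilon^2n^{1-2\gamma}/8}\cdot1\{F(y)>0\}
\end{equation}
whenever $\Delta\in\mathcal C_n$, $y\in\R$, $\gamma\in[0,1/2)$, $\epsilon>0$, and $n>4n^\gamma/\epsilon-1$.

The next theorem is stronger. Its proof bounds the probability of a measurable event that does not involve $\Delta$, so $P$ may be read as outer probability and $\Delta$ may depend on the data in any way.

\begin{theorem}\label{thm:conc}
Let $Y_1,\dots,Y_n$ be independent with a common continuous distribution function $F$. For every $n\ge1$, $y\in\R$, and $\delta>0$,
\[
P\Big(\big|\Delta\{(-\infty,y]\}-F(y)\big|>\delta\ \text{ for some }\Delta\in\mathcal C_n\Big)\le 3e^{-3n\delta^2/4}.
\]
The probability is zero if $F(y)=0$ and $m\delta\ge1$.
\end{theorem}
{\noindent\bf Proof.} The event is empty for $\delta\ge1$, so let $\delta<1$. Put $B:=(-\infty,y]$, $q:=F(y)$, $Z:=\#\{i\le n:Y_i\le y\}$, and $S:=Z-nq$.

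Points of $B$ have rank at most $Z+1$, and points of $B^c$ have rank at least $Z+1$. So $B$ meets at most $Z+1$ focal sets and $B^c$ meets at most $m-Z$. Every $\Delta\in\mathcal C_n$ therefore satisfies $m\Delta(B)=Z+\theta$ for some $\theta\in[0,1]$, and
\begin{equation}\label{eq:remainder}
m\,|\Delta(B)-q|=|S+\theta-q|\le|S|+1.
\end{equation}
The event in the theorem thus implies $|S|>m\delta-1$. This proves the last claim, since $S=0$ almost surely when $q=0$.

In general, $S$ is a sum of $n$ independent centered variables in $[-1,1]$, each of variance $q(1-q)\le1/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $Ee^{\pm\delta S}\le(1+\delta^2/4)^n\le e^{n\delta^2/4}$. Markov's inequality for $e^{\delta|S|}$ gives
\[
P(|S|>m\delta-1)\le e^{\delta-m\delta^2}E\big(e^{\delta S}+e^{-\delta S}\big)
\le 2e^{\delta(1-\delta)}e^{-3n\delta^2/4},
\]
and $2e^{\delta(1-\delta)}\le2e^{1/4}<3$.
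\hfill$\blacksquare$

\begin{corollary}[\citealp{williams2023}]\label{cor:conc}
Inequality (\ref{eq:original}) holds under the conditions stated with it.
\end{corollary}
{\noindent\bf Proof.} Take $\delta=\epsilon n^{-\gamma}$ in Theorem \ref{thm:conc}. If $F(y)>0$, use $3e^{-3n\delta^2/4}\le4e^{-n\delta^2/8}$. If $F(y)=0$, the condition on $n$ reads $m\delta>4$, so the probability is zero.
\hfill$\blacksquare$

\begin{remark}
The Markov step is valid whatever the sign of $m\delta-1$, which is why the exponential bound needs no condition on $n$. All of the imprecision in the credal set is carried by the number $\theta$ in (\ref{eq:remainder}), and it affects only the constant in front of the exponential.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Compared with \cite{williams2023}, the proof of the main theorem and its corollary does without the rank arithmetic, the conditioning on a bag, the multiplicities of tied scores, the counting of permutations, and the conditional law of the p-value. What remains is the equivalence (\ref{eq:key}) and two averages.

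The shortest earlier route that I know keeps Williams' rank calculation and replaces his appendix by one of the short validity arguments cited in Section \ref{sec:intro}. Against that route the saving is smaller: the order-statistic description used to prove coverage now also proves the fiducial identity, so the rank calculation is no longer needed. The symmetry step (\ref{eq:column}) is classical, and I do not claim a simpler proof of CP validity taken by itself.

The saving is larger for the concentration inequality, whose only earlier proof known to me is the original one. That proof treats the lower and upper probabilities separately, splits the deviation threshold twice, applies Hoeffding's inequality to each of the two bounds, and joins the results by a union bound. Here (\ref{eq:remainder}) handles the whole credal set before any probability is taken, and one elementary moment bound finishes the argument. The constant in the exponent improves from $1/8$ to $3/4$, and no attempt has been made to optimize it.

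\end{document}
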